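# Learning Monotone CDNF from Random Examples in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone Boolean functions that have both a DNF and a CNF of size $s$, given only uniformly random labeled examples. For every constant error, we learn them in time $\tilde O(n)\,s^{O(\log\log s)}$. The previous bound was $\tilde O(n)\,s^{O(\log s)}$. Our bound persists if one of the two formulas has quasipolynomial size. For polynomial size and inverse polynomial error, we lower the running time from $n^{O(\log n)}$ to $n^{O(\sqrt{\log n}\log\log n)}$. Both algorithms grow a decision tree whose nodes are too deep to receive examples, and use signed weights to estimate which variables are pivotal at those nodes.

*Keywords:* Decision Tree; Influence; Monotone DNF; Uniform Distribution Learning.

## 1 Introduction and related work

Which monotone functions can be learned quickly from random examples? O'Donnell and Servedio (2007) learn monotone decision trees in polynomial time, for constant error under the uniform distribution. The next class is monotone CDNF: functions with both a small DNF and a small CNF. They show that the influence bound behind their algorithm fails for this class, and its complexity has remained open.

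To our knowledge, the best previous algorithms make no use of the CNF. Verbeurgt (1990) learns any $s$-term DNF to error $\epsilon$ in time $n^{O(\log(s/\epsilon))}$. For monotone DNF, Servedio (2004) makes the dependence on $n$ polynomial, and Feldman (2012) obtains $\tilde O(n)\{s\log(s/\epsilon)\}^{O(\log(s/\epsilon))}$. Decision tree learners, including that of Blanc et al. (2021), do not improve on this, because a monotone CDNF of size $s$ can require a tree of size $s^{\Omega(\log s)}$ (Jukna et al., 1999).

We prove that the CNF helps. If the two formulas have sizes $s\le t$, then for constant error our running time is
$$\tilde O(n)\,(\log t)^{O(\log s)}.$$
For CDNF, the exponent of $s$ falls from $\log s$ to $\log\log s$. The range of sizes learnable in time $\mathrm{poly}(n)$ grows from $2^{O(\sqrt{\log n})}$ to $2^{O(\log n/\log\log n)}$. A second algorithm handles every error $\epsilon$ in time
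$$M^{O(\sqrt{\log M}\log\log M)},\qquad M=ns/\epsilon.$$
We do not reach polynomial time for the whole class, and that question remains open.

Known lower bounds put the assumptions in context. Without monotonicity, the class contains parities of $\log s$ variables, so for polynomial $s$ statistical query algorithms need time $n^{\Omega(\log n)}$ (Blum et al., 1994). Without the CNF, polynomial time is impossible for correlational statistical queries (Foroughmand-Araabi and Goliaei, 2026). With membership queries, the problem is easy (Angluin, 1988).

We build on several earlier ideas. Blanc, Lange, and Tan (2020) analyze splitting on the most influential variable through the inequality of O'Donnell, Saks, Schramm, and Servedio (2005). Combinations of noise operators serve as Fourier filters in De, Mossel, and Neeman (2019). Our second algorithm uses the pointwise noise stability that underlies self-correction in Gopalan et al. (2016), and the greedy fitting of mixture likelihoods (Lindsay, 1983; Li and Barron, 1999).

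Section 2 fixes notation. Section 3 explains how to split a node that contains no data. Section 4 proves a general theorem in which decision tree depth replaces dimension. Section 5 applies it to CDNF and states the result for small error. Section 6 concludes. Appendix A proves the result for small error.

## 2 Framework

We observe independent pairs $\{x,f(x)\}$, where $x$ is uniform on $\{-1,1\}^n$ and $f$ takes values in $\{0,1\}$. Logarithms are binary unless written $\ln$, and $0<\epsilon\le1/2$.

**Assumption 1** (Monotonicity). $f(x)\le f(y)$ whenever $x\le y$ coordinatewise.

**Definition 1** (Learning). An algorithm learns $f$ to error $\epsilon$ in time $\mathcal T$ if, with probability at least $9/10$, it outputs a program $h$ with $\mathrm{pr}\{h(x)\ne f(x)\}\le\epsilon$. Training and each evaluation of $h$ must take time at most $\mathcal T$. The algorithm is given the size parameters.

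Write $g=\sum_S\hat g(S)\chi_S$ for the Fourier expansion, and $g^{\le k}$, $g^{>k}$ for its low and high degree parts. Let $\|g\|^2=E(g^2)$ and $\|\hat g\|_1=\sum_S|\hat g(S)|$. The derivative is $\partial_jg(x)=\{g(x^{j\to1})-g(x^{j\to-1})\}/2$.

The noise operator is $T_\lambda g(x)=E\{g(x\circ\Delta)\}$, where $\circ$ is the coordinatewise product and the $\Delta_j$ are independent signs with mean $\lambda\ge0$. It multiplies $\hat g(S)$ by $\lambda^{|S|}$. It preserves monotonicity, since $\partial_jT_\lambda g=\lambda T_\lambda\partial_jg$.

A node $v$ is a partial assignment, which we identify with a subcube. Its unassigned coordinates are *free*. Given a decision tree, $v=v(x)$ denotes the leaf reached by $x$. For free $j$,
$$E(g\mid v)=\sum_{S\subseteq v}\hat g(S)\chi_S(v),\qquad E(x_jg\mid v)=\sum_{S\subseteq v}\hat g(S\cup\{j\})\chi_S(v),\tag{1}$$
where $S$ ranges over sets of assigned coordinates.

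**Definition 2** (Pivotal share). Under Assumption 1, $F_j=2\partial_jf$ is the indicator that coordinate $j$ is pivotal. Its share at $v$ is $m_j(v)=E(F_j\mid v)$ if $j$ is free, and $m_j(v)=0$ otherwise.

## 3 Key insight

### 3.1 Classic tools: certificates and influential variables

Two known facts suggest growing a tree greedily. We include their proofs because we need particular versions.

Fix a DNF and a CNF for $f$, each of size at most $t$. Call $x$ *$w$-covered* if it satisfies a term, or falsifies a clause, with at most $w$ literals. We call such terms and clauses short.

**Proposition 1** (Shallow tree; after Blum and Impagliazzo, 1987). The probability that $x$ is not $w$-covered is at most $2t2^{-w}$. Some decision tree $f^*$ of depth at most $w^2$ agrees with $f$ on every $w$-covered input.

*Proof.* The first claim is a union bound over long terms and clauses.

For the second, repeat the following up to $w$ times. If no short term is consistent with the answers so far, output 0. Otherwise query the variables of one such term, and output 1 if it is satisfied. After $w$ rounds, output 0 if the answers falsify a short clause, and 1 otherwise.

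If $x$ satisfies a short term, the output is 1. Suppose $x$ falsifies a short clause. Each chosen term shares a literal with that clause. This literal is false, so it was not queried earlier. Each round therefore reveals a new literal of the clause, and the output is 0. ∎

**Proposition 2** (O'Donnell, Saks, Schramm, and Servedio, 2005). If $g^*$ is an average of $[0,1]$-valued decision trees of depth at most $d$, then for every real function $g$,
$$\mathrm{cov}(g^*,g)\le d\max_jE|\partial_jg|.$$

*Proof.* By linearity, take a single tree. Let $x,y$ be independent, and let $j_1,\dots,j_L$ be the queries made on $x$. Let $z^i$ equal $x$ on $j_{i+1},\dots,j_L$ and equal $y$ elsewhere. Then
$$\mathrm{cov}(g^*,g)=E[g^*(x)\{g(z^0)-g(z^L)\}].$$
Condition on the first $i-1$ answers, with $i\le L$. Then $z^{i-1}$ is uniform, and $z^i$ resamples its coordinate $j_i$. Step $i$ therefore contributes at most $\max_jE|\partial_jg|$. ∎

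Together these facts show that greedy splitting succeeds at depth polynomial in $w$. Here $w$ is of order $\log t$. The obstacle is that a node of depth $w^2$ receives only a $t^{-\Theta(\log t)}$ fraction of the examples.

### 3.2 Pivotal shares at nodes without data

No single example reveals whether a coordinate is pivotal. Monotonicity nevertheless identifies every average over the pivotal inputs.

**Proposition 3** (Signed weight). If $g$ is monotone and $j$ is free at $v$, then $E(|\partial_jg|\mid v)=E(x_jg\mid v)$. In particular, under Assumption 1, for every tree and every function $\phi$ of its leaf,
$$E\{m_j(v)\phi(v)\}=E\{2x_jf(x)\,1_{j\text{ free}}\,\phi(v)\}.$$

*Proof.* We have $\partial_jg\ge0$, and averaging $x_jg$ over $x_j$ gives $\partial_jg$. ∎

The identity is standard in Boolean analysis. If $x_j$ is viewed as an instrument and $f$ as a treatment, the pivotal inputs are the compliers. Then $2x_jf$ is a $\kappa$ weight of Abadie (2003), in the form given by Singh and Sun (2019, Proposition 1).

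By (1), a pivotal share depends only on Fourier coefficients of sets made from the path and one more coordinate. A path of length $L$ has at most $(L+1)^K$ subsets of size at most $K$. Truncating at degree $K$ may give a poor answer at a particular node. It is accurate on average, however the tree was chosen.

**Proposition 4** (Truncation along a tree). For every tree and every function $e$,
$$E\Big\{\max_{j\text{ free}}|E(x_je\mid v)|\Big\}\le\|e\|.$$

*Proof.* On each leaf, Bessel's inequality gives $\sum_{j\text{ free}}E(x_je\mid v)^2\le E(e^2\mid v)$. Average over leaves and apply Jensen's inequality. ∎

### 3.3 Greedy splitting with a surrogate

**Proposition 5** (Surrogate scores). Let $g$ be monotone with values in $[0,1]$. Suppose $E|g-g^*|\le\zeta$ for some $g^*$ as in Proposition 2, and $\|g-p\|\le\xi$. Grow a tree to depth $L$ by querying a free coordinate of largest score, where each score is within $\xi$ of $E(x_jp\mid v)$. Then
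$$E\{\mathrm{var}(g\mid v)\}\le d(L^{-1/2}+4\xi)+\zeta.$$

*Proof.* If $L\ge n$, the left side is zero. Otherwise let $v_\ell$ be the node at depth $\ell$, let $j_\ell$ be its query, and set $a_\ell=E(x_{j_\ell}g\mid v_\ell)$.

The martingale $E(g\mid v_\ell)$ has increments $\pm a_\ell$, so $\sum_{\ell<L}E(a_\ell^2)\le1$. Fix $\ell<L$ with $E(a_\ell)\le L^{-1/2}$. By Proposition 4, the largest error of a score as an estimate of $E(x_jg\mid v_\ell)$ has mean at most $2\xi$. Hence
$$E\Big\{\max_{j\text{ free}}E(x_jg\mid v_\ell)\Big\}\le L^{-1/2}+4\xi.$$
Propositions 2 and 3, applied inside a node, give
$$\mathrm{var}(g\mid v)=\mathrm{cov}(g^*,g\mid v)+\mathrm{cov}(g-g^*,g\mid v)\le d\max_{j\text{ free}}E(x_jg\mid v)+E(|g-g^*|\mid v).\tag{2}$$
Average (2) at depth $\ell$. Further queries cannot increase the mean conditional variance. ∎

Proposition 5 needs $\xi\ll1/d$. Obtaining this accuracy for a DNF by truncation alone costs an extra factor $\log d$ in the degree. We avoid that factor by smoothing $f$ heavily, learning the smoothed function, and then undoing the smoothing.

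## 4 Depth in place of dimension

The algorithm of Linial, Mansour, and Nisan (1993) learns a function concentrated on degree $k$ in time $n^{O(k)}$. For monotone functions, we replace $n$ in the base by a polynomial in the decision tree depth.

Given positive integers $d,k$, set
$$a=\lceil\log(144d/\epsilon)\rceil,\quad \xi=2^{-18a},\quad L=\xi^{-2},\quad K=26k,\quad\lambda=1-\frac1{2k}.$$
Write $T=T_\lambda$, $g=T^af$ and $p=g^{\le K}$. Define polynomials $Q$ and $R(u)=\sum_iR_iu^i$ by
$$Q(u)=\sum_{i=a}^{4a}\binom{4a}{i}u^i(1-u)^{4a-i}=u^aR(u).$$
Expanding gives $\sum_i|R_i|\le3^{4a}=81^a$.

**Algorithm 1** (Smooth, split, and invert).

1. Store $O\{\beta^{-2}K\log(n+1)\}$ examples, where $\beta=\xi(L+1)^{-K}$. Compute empirical Fourier coefficients from them only when needed.
2. Define $\tilde g(x)$ as follows. Follow $x$ down the tree of Proposition 5, computing scores from (1) with the empirical coefficients of $p$. At the leaf, return the empirical value of $E(p\mid v)$, clipped to $[0,1]$.
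3. For each $i\le3a$, draw and fix $N=20\cdot81^{2a}2^a$ independent noise vectors $\Delta_{ib}$ with coordinate mean $\lambda^i$. Output $h=1_{H>1/2}$, where
$$H(x)=\sum_iR_i\,\frac1N\sum_{b=1}^N\tilde g(x\circ\Delta_{ib}).$$

**Theorem 1** (Depth replaces dimension). Suppose Assumption 1 holds and $\|f^{>k}\|^2\le\epsilon/16$. Suppose $f$ differs from a decision tree $f^*$ of depth $d$ with probability at most $\{\epsilon/(288d)\}^{18}$. Then Algorithm 1 learns $f$ to error $\epsilon$ in time $\tilde O(n)(d/\epsilon)^{O(k)}$.

*Proof.* By Hoeffding's inequality, with probability at least $0.95$ all empirical coefficients of degree at most $K$ have error at most $\beta$. Fix such a sample. Every score and leaf value then has error at most $\xi$, and the tree is a fixed decision tree.

The function $g$ is monotone, and $\|g-p\|\le\lambda^{aK}\le e^{-13a}\le\xi$. The function $g^*=T^af^*$ is an average of trees of depth $d$. Since $2^a\le288d/\epsilon$, it satisfies $E|g-g^*|\le\xi$. Proposition 5 gives $E\{\mathrm{var}(g\mid v)\}\le6d\xi$. Conditional expectation is a contraction, so
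$$\|g-\tilde g\|\le(6d\xi)^{1/2}+2\xi\le2^{-8a}.$$
Because $R(T)g=Q(T)f$, it follows that
$$\|R(T)\tilde g-Q(T)f\|\le81^a2^{-8a}\le2^{-a/2}.$$

Next, $Q(u)=\mathrm{pr}\{\mathrm{Binomial}(4a,u)\ge a\}$ lies in $[0,1]$. For $u\ge1/2$, Hoeffding's inequality gives $1-Q(u)\le e^{-a/2}$. Since $\lambda^k\ge1/2$,
$$\|Q(T)f-f\|\le2^{-a/2}+\epsilon^{1/2}/4.$$

Finally, over the noise vectors, $\|H-R(T)\tilde g\|^2$ has mean at most $81^{2a}/N$. It is therefore at most $2^{-a}$ with probability at least $0.95$. Adding the three bounds and using $2^{-a/2}\le\epsilon^{1/2}/12$ gives $\|H-f\|\le\epsilon^{1/2}/2$. Hence $\mathrm{pr}(h\ne f)\le4\|H-f\|^2\le\epsilon$.

One evaluation of $h$ visits $(d/\epsilon)^{O(1)}$ nodes. Each uses at most $(n+1)(L+1)^K$ empirical coefficients, which gives the running time. ∎

## 5 Learning monotone CDNF

### 5.1 Corollaries for formulas

We quote the Fourier tail bound for DNF (Mansour, 1995; O'Donnell, 2014, Chapter 4). If $f$ has a DNF of size $s$ and $0<\delta\le1/2$, then $\|f^{>k}\|^2\le\delta$ for some $k=O\{\log(s/\delta)\log(1/\delta)\}$. Applied to $1-f$, it also covers CNF.

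**Corollary 1** (Almost polynomial time). Suppose Assumption 1 holds. Suppose $f$ has a DNF and a CNF whose sizes, in either order, are at most $s$ and $t$, where $2\le s\le t$. Then $f$ can be learned to error $\epsilon$ in time
$$\tilde O(n)\left(\frac{\log t}{\epsilon}\right)^{O\{\log(s/\epsilon)\log(1/\epsilon)\}}.$$
For constant $\epsilon$ and $t\le2^{(\log s)^{O(1)}}$, this is $\tilde O(n)\,s^{O(\log\log s)}$.

*Proof.* Take $w=\lceil C\log(t/\epsilon)\rceil$ and $d=w^2$. For a large absolute constant $C$, we have $2t2^{-w}\le\{\epsilon/(288d)\}^{18}$. Apply Proposition 1, the tail bound with $\delta=\epsilon/16$, and Theorem 1. ∎

Thus monotone DNF can be learned to constant error in time $\tilde O(n)s^{o(\log s)}$ whenever the CNF size is $2^{s^{o(1)}}$.

**Corollary 2** (Polynomial time). In the setting of Corollary 1, let $\epsilon$ be constant.

1. If $\log s\cdot\log\log t=O(\log n)$, then $f$ can be learned in time $\mathrm{poly}(n)$.
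2. If the total influence $I=\sum_jE(F_j)$ is $O(\log t/\log\log t)$, then $f$ can be learned in time $\mathrm{poly}(n,t)$.

*Proof.* The first claim is immediate. For the second, $I=4\sum_S|S|\hat f(S)^2$, so any $k\ge4I/\epsilon$ is admissible in Theorem 1. ∎

The argument of O'Donnell and Servedio (2007) needs the much stronger bound $I=O(\sqrt{\log t})$ to reach polynomial time.

### 5.2 Small error

Corollary 1 gives no improvement when $\epsilon$ is inverse polynomial. In that regime the remaining pivotal shares are tiny, and truncation error can overwhelm them. A different estimator is needed.

**Theorem 2** (Every error). Suppose Assumption 1 holds and $f$ has a DNF and a CNF of size at most $s$. Let $M=ns/\epsilon$. Then $f$ can be learned to error $\epsilon$ in time $M^{O(\sqrt{\log M}\log\log M)}$.

*Proof.* See Appendix A. ∎

The idea is to examine a pivotal coordinate that the current tree fails to query. If the tree often queries it at nearby inputs, then running the tree on a few noisy copies finds it. Otherwise the failure is noise stable. Most stable failures lie under the square of a low degree polynomial with small mass, and a likelihood fit with signed weights finds them.

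## 6 Conclusion

Monotone CDNF can be learned from uniform examples in almost polynomial time at constant error, and in time $n^{\tilde O(\sqrt{\log n})}$ at polynomial size and inverse polynomial error. Both results rest on estimating pivotal shares at nodes that no example reaches. Polynomial time remains open. By Corollary 2, at constant error it would follow from the influence bound $O(\log s/\log\log s)$ for monotone CDNF of size $s$.

## Appendix A. Proof of Theorem 2

### A.1 A potential function

By decreasing $\epsilon$, we may assume that $M$ exceeds any given absolute constant. Set
$$w=\lceil10\log M\rceil,\quad q=\lceil w^{1/4}\rceil,\quad\gamma=2^{-q},\quad\kappa=\frac{\gamma}{16w^3},\quad\tau=M^{-8}.$$
Note that $1/\kappa=2^{O(q)}=M^{o(1)}$.

Take $f^*$ from Proposition 1, and let $\zeta$ be the probability that $x$ is not $w$-covered. Then $n\zeta\le2M^{-9}$.

In this appendix $T=T_{1-1/(10w)}$, which flips each coordinate with probability $1/(20w)$. For every $g$,
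$$\|(Tg)^{>k}\|^2\le e^{-k/(5w)}\|g\|^2.\tag{3}$$

A tree is stored as a program that chooses the next query from the previous answers. Its *cost* is the time needed to compute $v(x)$. Its potential is
$$J=E\Big\{\sum_jm_j(v)\Big\},$$
the expected number of pivotal coordinates that it fails to query. Adding queries never increases $J$.

**Lemma 1** (Potential and variance). Every tree satisfies
$$E\{\mathrm{var}(f\mid v)\}\le J/4,\qquad E\{\max_jm_j(v)\}\ge J/(2w^3)-\tau.$$

*Proof.* Write $V=E\{\mathrm{var}(f\mid v)\}$. The first claim is the Poincaré inequality on each leaf, since $(\partial_jf)^2=F_j/4$.

For the second, count the pivotal edges in a leaf from their endpoints that carry the less likely label. That label has conditional probability at most $2\,\mathrm{var}(f\mid v)$. A covered input has at most $w$ pivotal coordinates. Hence $J\le4wV+2n\zeta$. Inequality (2) gives $V\le w^2E(\max_jm_j)/2+\zeta$. Combine the two bounds. ∎

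### A.2 Fitting the pivotal shares

Fix a tree of depth $D\geq 2$ with $J\le B$, where $B\ge M^{-3}$. For a vector $c=(c_j)$ of functions of the leaf, write $\langle c\rangle=E\{\sum_jc_j(v)\}$. Operations on such vectors are coordinatewise.

Let $k\le M$ and $\Lambda\ge1$. Let $\mathcal C$ contain all vectors $c_j(v)=E(p_j\mid v)$ with $\deg p_j\le2k$ and $\|\hat p_j\|_1\le\Lambda$.

**Lemma 2** (Likelihood fit). With probability at least $1-1/M$, we can compute a positive vector $u$ such that $\langle u\rangle\le4$ and
$$\langle mc/u\rangle\le4B\quad\text{for every }c\in\mathcal C\text{ with }c\ge0\text{ and }\langle c\rangle\le1.$$
This takes $\mathrm{poly}(M,\Lambda,D^k)$ operations and evaluations of the tree. Given $v$, evaluating $u(v)$ takes $\mathrm{poly}(M,\Lambda,D^k)$ operations.

*Proof.* Put $\mu=m/B$, so $\langle\mu\rangle\le1$. Start from $u_j=1/n$. We maintain $1/n\le u_j\le\Lambda+1$ and $\langle u\rangle\le4$.

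At each iteration, draw fresh examples. Estimate $\langle c_+\rangle$ by its sample mean, where $c_+=\max(c,0)$. By Proposition 3, we may estimate $\langle\mu c/u\rangle$ by the sample mean of
$$\sum_{j\text{ free}}\frac{2x_jf(x)\,c_j(v)}{B\,u_j(v)}.$$

We use the standard Rademacher bound (Bartlett and Mendelson, 2002). Consider linear combinations of $P$ features bounded by 1, with coefficient $\ell_1$ norm at most $\Lambda$. With probability $1-\delta$, their means over $N$ examples are uniformly accurate to $O[\Lambda\{\log(2P/\delta)/N\}^{1/2}]$. The same holds for their positive parts. Here $P\le(n+1)^{2k}$, and the weights are bounded by $2nM^3$. So $\mathrm{poly}(M,\Lambda)$ examples make both estimates accurate to 1 throughout $\mathcal C$, except with probability $e^{-M\Lambda}$.

Maximize the estimate of $\langle\mu c/u\rangle$ over $c\in\mathcal C$. Require that $c\ge0$ at the sampled leaves and that the sample mean of $\sum_jc_j$ is at most 2. This is a linear program. By (1), it involves only sets contained in a sampled path, and we set all other coefficients to zero.

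If the optimum is at most 3, stop. Every $c$ in the statement is feasible, so it has $\langle\mu c/u\rangle\le4$.

Otherwise the optimizer satisfies $\langle c_+\rangle\le3$ and $\langle\mu c_+/u\rangle\ge2$. Let $Z=n(\Lambda+1)$ and $\alpha=1/(2Z^2)$, and update
$$u\leftarrow(1-\alpha)u+\alpha(c_++1/n).$$
This preserves the invariants. It multiplies $u$ by $1+\alpha z$, where $z=(c_++1/n)/u-1$ satisfies $|z|\le Z$ and $\langle\mu z\rangle\ge1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the quantity $\langle\mu\ln u\rangle$ increases by at least $\alpha/2$. Its total increase is at most $\ln Z$, so there are at most $4Z^2\ln Z$ updates. ∎

### A.3 Reducing the potential

**Lemma 3** (One phase). Suppose a tree has depth at most $D$, where $D\ge w^2$, and has $J\le B$, where $B\ge M^{-3}$. With probability at least $1-2w^{-2}$, we can build a tree with $J\le\gamma B$ and depth at most $D'=O(q)D+2^{O(q)}$. Its cost is $O(q)$ times the old cost, plus $(D')^{O(wq)}$. Training takes $(D')^{O(wq)}$ operations and evaluations of the old tree.

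*Proof.* Let $C$ be a large integer constant and set $k=Cwq$.

*Step 1: noisy copies.* Draw and fix $Cq$ noise vectors $\Delta_i$ for $T$. Run the old tree on $x$ and on each $x\circ\Delta_i$. This defines an enlarged decision tree on $x$.

Let $Y_j$ indicate that $j$ is pivotal and that the old tree does not query it. Then $\sum_jE(Y_j)\le B$. Define $Y_j^*$ in the same way with $f^*$ in place of $f$, so $\|Y_j-Y_j^*\|^2\le2\zeta$. For the analysis only, set
$$g_j=(TY_j^*)^{\le k}.$$
The function $Y_j^*$ has a decision tree of depth at most $3D$. Summing over its leaves bounds the Fourier $\ell_1$ norm of $g_j$, and contraction bounds its $L_2$ norm:
$$\|\hat g_j\|_1\le(4D)^k,\qquad\sum_j\|g_j\|^2\le B+2n\zeta\le2B.\tag{4}$$

Call $(x,j)$ *exceptional* if $j$ is pivotal, the enlarged tree does not query it, and $g_j(x)<1/4$. We bound the expected number of exceptional coordinates in three cases.

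- One of $x^{j\to1}$, $x^{j\to-1}$ is not covered. These pairs contribute at most $2n\zeta$.
- Both are covered and $TY_j(x)<1/2$. The short term and short clause involve at most $2w$ coordinates, so $TF_j(x)\ge0.9$. The old tree therefore queries $j$ on a noisy copy with probability at least $0.4$. By Markov's inequality, these pairs contribute at most $w^2\,0.6^{Cq}B$, except with probability $w^{-2}$ over the $\Delta_i$.
- $TY_j(x)\ge1/2$. By (3), these pairs contribute at most
$$16\sum_j\|TY_j-g_j\|^2\le32\{e^{-k/(5w)}B+2n\zeta\}.$$

For large $C$, the total is at most $\kappa B$.

*Step 2: shortlists.* Consider any extension of the enlarged tree. Let $c_j(v)=16E(g_j^2\mid v)$, and let $e_j(v)$ be the conditional probability that $(x,j)$ is exceptional. Then
$$m_j\le c_j+e_j,\qquad\langle c\rangle\le32B,\qquad\langle e\rangle\le\kappa B.$$
By (4), $c/(32B)$ belongs to $\mathcal C$ with $\Lambda=(4D)^{2k}M^3$. Lemma 2 therefore gives $u$ with $\langle u\rangle\le4$ and $\langle mc/u\rangle\le128B^2$.

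At each leaf, query the $N_0=\lceil512/\kappa^2\rceil$ coordinates with the largest $u_j(v)$. We claim that this lowers $J$ by at least $5\kappa B$ whenever $J>\gamma B$.

Let $j^*=j^*(v)$ maximize $m_j(v)$, and put $b=\min(m_{j^*},c_{j^*})$. By Lemma 1,
$$E(b)\ge8\kappa B-\tau-\kappa B\ge6\kappa B.$$
If the shortlist misses $j^*$, then $u_{j^*}\le\sum_ju_j/N_0$. The Cauchy–Schwarz inequality gives
$$E(b\,1_{\text{miss}})\le\{E(b^2/u_{j^*})\}^{1/2}\{\langle u\rangle/N_0\}^{1/2}\le(128B^2\cdot4/N_0)^{1/2}\le\kappa B.$$
Querying $j^*$ removes its share $m_{j^*}\ge b$ from the potential, which proves the claim.

Repeat Step 2 a total of $\lceil1/\kappa\rceil$ times, with a new fit each time. Then $J\le\gamma B$, and the repetitions add depth $2^{O(q)}$. The bounds on time and probability follow from Lemma 2. ∎

### A.4 Labeling and rebuilding

Each phase multiplies the depth. To control it, we periodically turn the tree into a predictor and then grow a shallow tree from that predictor.

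**Lemma 4** (Labeling). Given a tree of depth $D\ge2$, cost $\mathcal T$ and potential $J$, we can compute $h$ with $\mathrm{pr}(h\ne f)\le8J+3\tau$. Training and evaluation take time $(wD)^{O(w)}\mathcal T$ and $w^{O(w)}\{\mathcal T+D^{O(w)}\}$, respectively. The failure probability is $O(w/M)$.

*Proof.* Start with $h_0=0$. Given $h_i$, let $r_i=f-h_i$. Let $h_{i+1}(x)$ indicate that an estimate of
$$E(Th_i\mid v)+E\{(Tr_i)^{\le40w}\mid v\}\tag{5}$$
exceeds $1/2$.

Estimate the second term by (1), using $D^{O(w)}$ fresh examples whose residuals are stored. With probability $1-1/M$, its error is at most $1/20$ at every leaf.

Estimate the first term by $O(w)$ calls to $h_i$, using fixed random completions of $v$ and fixed noise vectors. By the inequalities of Hoeffding and Markov, with probability $1-1/M$ its error is at most $1/20$ outside a set of measure $M^{-9}$.

Expression (5) equals $E(Tf\mid v)-E\{(Tr_i)^{>40w}\mid v\}$, and $|Tf-f|\le1/20$ on covered inputs. Where both estimates are accurate, a mistake therefore requires one of three events.

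- $|f-E(f\mid v)|\ge1/4$. By Lemma 1, this has probability at most $4J$.
- The conditional probability of not being covered is at least $1/20$. This has probability at most $20\zeta$.
- $|E\{(Tr_i)^{>40w}\mid v\}|\ge1/20$. By (3), this has probability at most $400e^{-8}\|r_i\|^2$.

Hence $\|r_{i+1}\|^2\le\|r_i\|^2/2+4J+\tau$. Return $h_w$. Its evaluation is a recursion of depth $w$ with $O(w)$ calls at each step. ∎

**Lemma 5** (Rebuilding). Given $h$ with $\mathrm{pr}(h\ne f)\le\delta$, with probability $1-1/M$ we can build a tree of depth $O(w^4)$ with $J=O\{w^3(\delta+\tau)\}$. Its cost is $\mathrm{poly}(M)$ operations and calls to $h$.

*Proof.* Fix $\mathrm{poly}(M)$ random strings and use them to complete each node. There are at most $3^n$ nodes, so the resulting averages estimate every $2E(x_jh\mid v)$ to within $\tau$ with the stated probability. Start from the empty tree and query a free coordinate with the largest estimate.

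By Proposition 3, each estimate is within $2\,\mathrm{pr}(h\ne f\mid v)+\tau$ of $m_j(v)$. By Lemma 1, the potential at depth $\ell$ satisfies
$$J_{\ell+1}\le\{1-1/(2w^3)\}J_\ell+4\delta+3\tau.$$
Since $J_0\le n\le M$, depth $O(w^4)$ suffices. ∎

### A.5 The algorithm

**Algorithm 2** (Learning to small error). Start with the empty tree and $B=M$.

1. Apply Lemma 3 with the bounds $B,\gamma B,\dots,\gamma^{q-1}B$ in turn.
2. Apply Lemma 4 and then Lemma 5. Replace $B$ by $2^{-q^2/2}B$.
3. If $B>M^{-2}$, return to step 1. Otherwise apply Lemma 4 and output its predictor.

*Proof of Theorem 2.* Suppose a pass begins with $J\le B$ and $B>M^{-2}$. Every bound used in step 1 is at least $M^{-3}$, and that step gives $J\le2^{-q^2}B$. Step 2 then gives
$$J=O\{w^3(2^{-q^2}B+\tau)\}\le2^{-q^2/2}B.$$
So $J\le B$ is maintained, and there are $O(w/q^2)=O(\sqrt w)$ passes. The final error is at most $8M^{-2}+3\tau\le\epsilon$. There are $O(w^{3/4})$ phases, so the total failure probability is below $1/10$.

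Each pass starts at depth $O(w^4)$, so every tree has depth at most $D=2^{O(q\log w)}$. Let
$$A=D^{O(wq)}=2^{O(w^{3/2}\log w)}.$$
By Lemmas 3–5, a pass turns cost $\mathcal T$ into cost at most $2^{O(w\log w)}(\mathcal T+A)$. After $O(\sqrt w)$ passes, the cost is $2^{O(w^{3/2}\log w)}$. Training multiplies this by at most $\mathrm{poly}(A)$. Since $w=O(\log M)$, the theorem follows. ∎
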